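\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\ep{\varepsilon}
\def\cS{\mathcal{S}}
\def\cG{\mathcal{G}}

\title{Sharp thresholds for variable selection in long panel surveys with informative sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the coefficients of a sparse linear model must be for its variables to be recovered from an informative longitudinal sample. The number $m$ of occasions is proportional to the number $n$ of sampled units, and the within-unit covariance is unknown but well conditioned. The $d$ covariates are independent standard normal and independent of the errors, whose quadratic forms concentrate. Units are drawn by Poisson or rejective sampling, with weights of bounded ratio that may depend on the data in any way. The coefficient vector has bounded norm and at most $s$ nonzero entries, where $\log d=o(n)$ and $s\log d=o(nm)$. We show that the minimax threshold for exact recovery is
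\[
\sqrt{\frac{2}{nmJ}}\;\max\Big\{\sqrt{\log d}+\sqrt{\log s},\ \sqrt D\big(\sqrt{\log d}+\sqrt{\log (s\wedge n)}\big)\Big\},
\]
where $D$ bounds Kish's design effect and $J$ is an explicit Marchenko--Pastur integral. If $o(s)$ errors are tolerated and $s\le d^{1-c}$, the whole design effect must be paid when $s\log d=O(n)$, and none of it when $s\log d/n\to\infty$. The thresholds are attained in polynomial time. Below them, the worst-case probability of success of every procedure tends to zero.
\end{abstract}

\noindent {\em AMS classification}: Primary 62D05; secondary 62C20, 62J05.

\noindent {\em Keywords}: Design effect; informative sampling; longitudinal data; minimax threshold; model selection; quadratic inference functions; super-population model.

\section{Introduction}

Surveys that are linked to administrative files, or that collect readings from meters and other devices (see, e.g., \cite{cardot}), can provide long sequences of measurements on each unit and very many candidate covariates. Selecting variables from such data raises two difficulties. The inclusion probabilities may depend on the responses, so that an unweighted analysis is biased. Also, the correlation between occasions is unknown, and a long panel does not allow it to be estimated consistently without structural assumptions.

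Selection based on survey-weighted generalized estimating equations was studied in \cite{www}. Dumitrescu, Qian and Rao \cite{dqr} penalized instead a survey-weighted version of the quadratic inference function (QIF) of \cite{qll}. They obtained an oracle property when the number of occasions, the number of covariates and the coefficients are all fixed. In their simulations, the unweighted procedure found the true model in at most 7\% of the samples. Such results do not say how weak an effect can be detected, whether another procedure could do better, or whether the loss of precision caused by weighting is avoidable.

For longitudinal data without a sampling design, growing numbers of covariates were treated in \cite{wzq}, \cite{fnl} and \cite{zz}, with working correlations that are prescribed or consistently estimable. Efficiency bounds for a parameter of fixed dimension were obtained in \cite{mtk} under informative Poisson sampling and in \cite{cm} under non-informative dependent designs. Sharp selection thresholds are known for independent observations without selection bias; see \cite{gjwy}, \cite{bnst} and \cite{nt}.

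In this article we find the sharp thresholds when both difficulties are present. We consider a linear model with $d$ independent Gaussian covariates, errors independent of the covariates, and $n$ units observed on $m\asymp n$ occasions. The weights have bounded ratio and a design effect of at most $D$. The full assumptions are in Section \ref{model}. Let $b$ be a lower bound for the absolute values of the nonzero coefficients, of which there are at most $s$, and put $u_x=\sqrt{2\log x}$. The critical values of $b\sqrt{nmJ}$ are as follows, the last two rows being for $s\le d^{1-c}$.
\begin{center}
\begin{tabular}{lll}
\toprule
Goal & Range & Threshold\\
\midrule
No errors & $s\le n$ & $\sqrt D\,(u_d+u_s)$\\
No errors & $s>n$ & $\max\{u_d+u_s,\ \sqrt D\,(u_d+u_n)\}$\\
$o(s)$ errors & $s\log d=O(n)$ & $\sqrt D\,u_{d/s}$\\
$o(s)$ errors & $s\log d/n\to\infty$ & $u_{d/s}$\\
\bottomrule
\end{tabular}
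\end{center}

Thus no method avoids the design effect in a sparse model. However, a design selects whole units, and it can therefore seriously bias only about $n$ of the unweighted statistics, however many covariates there are. A long panel can support more than $n$ relevant variables. In that case weights are unnecessary for approximate recovery, and our optimal rule for exact recovery combines weighted and unweighted statistics. The unknown correlation enters only through $J$, which depends on the spectrum of the covariance and on $m/n$, but not on $D$. Accordingly, our procedure estimates the working correlation without weights.

The paper is organized as follows. Section \ref{model} gives the model and defines $J$. The procedure and three lemmas on random matrices are in Section \ref{procedure}. In Section \ref{thresholds} we prove that the thresholds are attained and cannot be improved. Section \ref{example} evaluates $J$ in an example and notes the limits of the results.

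\section{The model: assumptions and notations}
\label{model}

A unit of the super-population is a triple $(X,y,z)$ with law $P$. Here $X$ is an $m\times d$ matrix with columns $x_1,\ldots,x_d$, $z$ is a size measure with ${\rm E}_Pz=1$, and
\[
y=X\beta+\ep .
\]
The finite population consists of $N$ independent units, and unit $i$ is sampled with probability $fz_i$, independently of the others. We condition on the sample size $n$. The sampled units are then independent with law $z\,dP$. The analyst observes $(X_i,y_i,w_i)$, $i=1,\ldots,n$, where $w_i=1/z_i$. We write $\Pb$ and $\E$ for this joint model-design probability and expectation. Since $\E w=1$, the quantity
\[
D_P=\E w^2={\rm E}_P(1/z)
\]
is the design effect of Kish \cite{kish}.

Fix $K\ge2$ and $1\le D\le K-1$. For each $m$, fix numbers $\tau_1,\ldots,\tau_m\in[1/K,K]$ whose empirical distribution converges to a law $H$. Fix also a sequence $\varrho_m\to0$ with $\varrho_m\ge 2K/\sqrt m$. We assume throughout that, as $n\to\infty$,

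\smallskip
$(A_0)$ $m/n\to\gamma\in(0,\infty)$, $d\to\infty$, $1\le s\le d$, $\log d=o(n)$ and $s\log d=o(nm)$.

\smallskip\noindent
Let $\mathcal P(s,b)$ be the class of laws $P$ that satisfy the following conditions.

\smallskip
$(A_1)$ The entries of $X$ are independent $\mathcal N(0,1)$, and $\ep$ is independent of $X$.

$(A_2)$ The error has mean zero and a covariance $\Sigma$ with eigenvalues $\tau_1,\ldots,\tau_m$. For every matrix $A$, we have ${\rm E}_P|\ep^TA\ep-\tr(A\Sigma)|\le \varrho_m\, m\|A\|$.

$(A_3)$ $1/K\le z\le K$ and $D_P\le D$.

$(A_4)$ $\|\beta\|\le K$, the set $\cS=\{k:\beta_k\ne0\}$ has at most $s$ elements, and $|\beta_k|\ge b$ for $k\in\cS$.

\smallskip\noindent
The eigenvectors of $\Sigma$ and the dependence of $z$ on $(X,\ep)$ are unrestricted. Gaussian errors satisfy $(A_2)$. So do linear transforms of independent variables with bounded kurtosis, for a suitable $\varrho_m$.

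Let $F$ be the Marchenko--Pastur law with parameters $(\gamma,H)$, that is, the limiting spectral distribution of the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors. It has compact support and mean $\int\tau\,dH$. By \cite{sc}, its Stieltjes transform $m_F(x)=\int(\lambda-x)^{-1}dF(\lambda)$ extends continuously from the upper half-plane to $(0,\infty)$, where $F$ has density $\pi^{-1}\operatorname{Im}m_F$. Define
\begin{equation}
\omega(\lambda)=\frac{1-\gamma-2\gamma\lambda\operatorname{Re}m_F(\lambda)}{\lambda},\qquad
J=\int_{(0,\infty)}\lambda\,\omega(\lambda)^2\,dF(\lambda). \label{J}
\end{equation}
The function $\omega$ is the one found by Ledoit and P\'ech\'e \cite{lp} for the shrinkage estimation of an inverse covariance. We shall see that $0<J<\infty$. The standardized signal and the threshold for exact recovery are
\[
\mu=b\sqrt{nmJ},\qquad
\mu^*=\max\{u_d+u_s,\ \sqrt D(u_d+u_{s\wedge n})\}.
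\]
For approximate recovery we use one of two further conditions, each with its own threshold $\mu^\circ$.

\smallskip
$(B_1)$ $s\le d^{1-c}$ for a fixed $c>0$, and $s\log d=O(n)$. In this case $\mu^\circ=\sqrt D\,u_{d/s}$.

$(B_2)$ $s\le d^{1-c}$ for a fixed $c>0$, and $s\log d/n\to\infty$. In this case $\mu^\circ=u_{d/s}$.

\smallskip
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the Frobenius norm, and $\langle A,B\rangle=\tr(A^TB)$. The symbols $o_P$ and $O_P$ refer to an arbitrary sequence of laws from the class, so the conclusions are uniform. The positive constants $c$ and $C$ may change from line to line.

The inner product and norm of $L^2(\lambda\,dF)$ are denoted by $(\cdot,\cdot)_*$ and $\|\cdot\|_*$. For $t>0$ put
\[
\phi_t(\lambda)=\frac1{\lambda+t},\quad g(t)=\int\phi_t\,dF,\quad \chi(t)=1-\gamma+\gamma tg(t),\quad \ell(t)=g(t)\chi(t).
\]
A bounded analytic function on $\{\operatorname{Re}t>1/2\}$ is determined by its values at the integers. Hence a finite signed measure on $[0,\infty)$ is determined by the integrals of $\phi_1,\phi_2,\ldots$, and these functions span a dense subspace of $L^2(\lambda\,dF)$.

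\section{A survey-weighted estimating function for long panels}
\label{procedure}

For an $n\times m$ matrix $Y$, let
\[
S=\frac1nY^TY,\qquad G_t=(S+tI)^{-1},\qquad \Phi_t=YG_t,\qquad {\bf H}_t=\frac1nYG_tY^T .
\]
As in the QIF method, the inverse working covariance is a combination of basis matrices. Data-dependent basis matrices were introduced in \cite{ql}. Ours are the resolvents $G_1,\ldots,G_L$ of the unweighted residual covariance, where $L$ is a fixed integer. The arrangement in two stages, screening followed by correction, follows \cite{nt}.

\smallskip
{\em Step 1.} Put $q_n=\{s\log d/(nm)\}^{1/3}$ and set aside $n_0=\lceil nq_n\rceil$ pilot units. From them compute
\[
\tilde\beta_k=\frac{\sum_i w_ix_{ik}^Ty_i}{\sum_i w_i\|x_{ik}\|^2},\qquad
\check\beta_k=\tilde\beta_k\,1\{|\tilde\beta_k|>(q_n/s)^{1/2}\}.
\]
Since $n_0=o(n)$, we continue to write $n$ for the number of remaining units.

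{\em Step 2.} Let $R$ have rows $r_i=y_i-X_i\check\beta$, and compute $S$ and $G_l$ from $R$. For $l,l'\le L$, define
\[
\hat\ell_l=\frac{\tr G_l}{m}\Big(1-\frac{\tr(SG_l)}n\Big),\qquad \hat C_{ll'}=\frac{\tr(SG_lG_{l'})}{m}.
\]
Put $\hat a=\hat C^{-1}\hat\ell$, $\hat J=\hat\ell^{\,T}\hat a$ and $\hat M=\sum_l\hat a_lG_l$. The vector $\hat\ell$ and the matrix $\hat C$ estimate the sensitivity and the variability of the $L$ scores of any one covariate. Thus $\hat a$ is the QIF combination, which here is a form of score matching \cite{hyv}.

{\em Step 3.} Put $\hat D=n^{-1}\sum_iw_i^2$ and
\[
W=(nm\hat J)^{1/2}\check\beta+\frac{\sum_iw_iX_i^T\hat Mr_i}{(nm\hat J)^{1/2}},\qquad
U=(nm\hat J)^{1/2}\check\beta+\frac{\sum_iX_i^T\hat Mr_i}{(nm\hat J)^{1/2}} .
\]

\begin{definition}
For a fixed $\alpha\in(0,1)$, the selected sets are
\begin{align*}
\hat\cS&=\big\{k:|W_k|>(1+\alpha)\hat D^{1/2}u_d\big\}\\
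&\qquad\cup\big\{k:|U_k|>(1+\alpha)u_d\ \mbox{ and }\ |W_k|>\hat D^{1/2}(u_{n\wedge d}+\alpha u_d)\big\},\\
\hat\cS^W&=\big\{k:|W_k|>(1+\alpha)\hat D^{1/2}u_{d/s}\big\},\qquad
\hat\cS^U=\big\{k:|U_k|>(1+\alpha)u_{d/s}\big\}.
\end{align*}
\end{definition}

The rule $\hat\cS$ accepts a variable on weighted evidence alone, or on unweighted evidence that the weighted statistic confirms at a lower level. None of the rules uses $H$, $D$ or $b$.

\subsection{Auxiliary results}

For fixed $t$, the matrices $G_t$, ${\bf H}_t$ and $n^{-1/2}\Phi_t$ are bounded in operator norm. Their derivatives in a direction $\Xi$ are
\begin{align}
\dot G_t[\Xi]&=-n^{-1}(G_t\Xi^T\Phi_t+\Phi_t^T\Xi G_t),\nonumber\\
\dot{\bf H}_t[\Xi]&=n^{-1}\{(I-{\bf H}_t)\Xi\Phi_t^T+\Phi_t\Xi^T(I-{\bf H}_t)\},\nonumber\\
\dot\Phi_t[\Xi]&=(I-{\bf H}_t)\Xi G_t-n^{-1}\Phi_t\Xi^T\Phi_t. \label{deriv}
\end{align}
Hence $G_t$, ${\bf H}_t$ and $n^{-1/2}\Phi_t$ are $Cn^{-1/2}$-Lipschitz functions of $Y$, in both matrix norms.

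We call a sequence of matrices $Y$ {\em regular} if, for every $t>0$,
\begin{equation}
\frac1m\tr G_t\to g(t),\qquad \frac1n\sum_i\big|1-({\bf H}_t)_{ii}-\chi(t)\big|\to0. \label{regular}
\end{equation}
By the Lipschitz property, regularity is preserved when a matrix of Frobenius norm $o(n)$ is added. It implies that
\begin{equation}
\frac1n\sum_i\Big|\frac1m(\Phi_t\Phi_{t'}^T)_{ii}-(\phi_t,\phi_{t'})_*\Big|\to0. \label{rows}
\end{equation}
For $t\ne t'$, this follows from $n^{-1}\Phi_t\Phi_{t'}^T=({\bf H}_t-{\bf H}_{t'})/(t'-t)$ and $1-\chi(t)=\gamma\int\lambda\phi_t\,dF$. The case $t=t'$ follows because $(\Phi_t\Phi_{t'}^T)_{ii}$ is monotone in $t'$.

It suffices to check \eqref{regular} for rational $t$. Therefore, if \eqref{regular} holds in probability, there are sets of matrices, of probability tending to one, such that every sequence chosen from them is regular.

The first lemma is standard (compare \cite{bz}). We include the argument because the sampled errors need not be centred and need not have covariance $\Sigma$.

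\begin{lemma}
\label{mp}
Let $\Sigma$ have eigenvalues in $[1/(2K),K]$, with limiting distribution $H$. Let the rows $\ep_i$ of $Y$ be i.i.d., with $\sup_{\|A\|\le1}\E|\ep_1^TA\ep_1-\tr(A\Sigma)|=o(m)$. Then \eqref{regular} holds in probability, and $m^{-1}\tr(\Sigma^{-1}SG_t)\to\ell(t)$ in probability.
\end{lemma}

{\bf Proof.} Write $G=G_t$, and let $G'$ be the same matrix with the first row of $Y$ replaced by zero. For bounded $A$ we have $|\tr A(G-G')|\le C$. The Efron--Stein inequality then gives $\operatorname{Var}\tr(AG)=O(n)$.

Put $\chi_n=\{1+n^{-1}\E\tr(\Sigma G)\}^{-1}$. Since $G\ep_1=G'\ep_1/(1+\ep_1^TG'\ep_1/n)$, the hypothesis yields $1-({\bf H}_t)_{11}=\chi_n+o_P(1)$ and
\[
\E\tr(AGS)=\E\,\ep_1^TAG\ep_1=\chi_n\E\tr(AG\Sigma)+o(m).
\]
Now use $GS+tG=I$ and take $A=(\chi_n\Sigma+tI)^{-1}B$, with $B$ bounded. We obtain
\[
\E\tr(BG)=\tr\{B(\chi_n\Sigma+tI)^{-1}\}+o(m).
\]
The choice $B=\Sigma$ shows that $\chi_n$ converges to the root of $\chi+\gamma\int\chi\tau(\chi\tau+t)^{-1}dH=1$, which is unique by monotonicity. The choice $B=I$ shows that $m^{-1}\tr G\to\int(\chi\tau+t)^{-1}dH$. This limit is the same as for Gaussian rows, so it equals $g(t)$, and the equation gives $\chi=\chi(t)$. The choice $B=\Sigma^{-1}$ gives the last assertion. \hfill$\Box$

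\medskip
The next lemma computes the response of the scores to a weak signal. Its exponent $n^2$ is what will allow us to pass from the population to an informative sample.

\begin{lemma}
\label{response}
Let $Y$ be a nonrandom regular sequence, let $0\le\sigma\to0$, and let $V$ be an $n\times m$ standard Gaussian matrix. Fix $t,\eta>0$. For large $n$, with probability at least $1-e^{-cn^2}$,
\[
\big|\langle AV,\Phi_t(Y+\sigma BV)-\Phi_t(Y)\rangle-\sigma m\,\ell(t)\tr(AB)\big|\le\eta\,\sigma nm
\]
simultaneously for all diagonal matrices $A$ and $B$ with entries in $[0,K]$.
\end{lemma}

{\bf Proof.} Suppose that $\sigma>0$. Let $\Gamma$ be the expression inside the absolute value, divided by $\sigma nm$, and consider first nonrandom sequences $A$ and $B$. Since $\sigma\|V\|=o_P(\sqrt n)$, the Lipschitz property and \eqref{deriv} show that the inner product equals $\sigma\langle AV,\dot\Phi_t[BV]\rangle+o_P(\sigma nm)$, with the derivative taken at $Y$. The quadratic form $\langle AV,\dot\Phi_t[BV]\rangle$ has variance $O(nm)$ and mean
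\[
\sum_iA_{ii}B_{ii}\{1-({\bf H}_t)_{ii}\}\tr G_t-n^{-1}\langle A\Phi_t,B\Phi_t\rangle
=m\,\ell(t)\tr(AB)+o(nm).
\]
Thus $\Gamma\to0$ in probability, uniformly in the choice of $A$ and $B$.

The ball $\|V\|_2\le2\sqrt{nm}$ has probability at least $1-e^{-cn^2}$. On this ball, $\Gamma$ is $C/n$-Lipschitz in $V$. Gaussian concentration, applied to a Lipschitz extension, gives $\Pb(|\Gamma|>\eta/2)\le e^{-cn^2}$. On the same ball, $\Gamma$ is $C$-Lipschitz in $(A,B)$ for the operator norm. A union bound over a net of $e^{O(n)}$ pairs $(A,B)$ completes the proof. \hfill$\Box$

\medskip
We now identify $J$ as the information left when the eigenvectors of the covariance are unknown. Let $\Lambda$ be diagonal, with entries in $[1/(2K),K]$ and limiting distribution $H$. Let $O$ be a uniformly distributed orthogonal matrix. Given $O$, let $\mathsf E$ have $n$ independent $\mathcal N(0,O\Lambda O^T)$ rows. Denote the unconditional density of $\mathsf E$ by $p$, and put $\Psi=-\nabla\log p$. Related approximations of posterior means by spectral functions appear in matrix denoising; see \cite{sem}.

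\begin{lemma}
\label{score}
We have $\omega\in L^2(\lambda\,dF)$ and $(\omega,\phi_t)_*=\ell(t)$ for all $t>0$. Fix $\eta>0$ and a finite combination $\phi=\sum a_l\phi_l$, and put $\Phi=\sum a_l\Phi_l$. Then, for large $n$,
\[
\Pb\big\{\|\Psi(\mathsf E)-\Phi(\mathsf E)\|_2^2>nm(\|\omega-\phi\|_*^2+\eta)\big\}\le e^{-cn^2}.
\]
\end{lemma}

{\bf Proof.} Put $\Omega=O\Lambda^{-1}O^T$. Then $\Psi=\mathsf E\,\bar\Omega$, where $\bar\Omega=\E(\Omega\mid\mathsf E)$. As a function of $S$, the matrix $\bar\Omega$ is $-2/n$ times the gradient of
\[
S\mapsto\log\int\exp\{-\tfrac n2\tr(\Omega S)\}\,dO .
\]
This function is convex and invariant under orthogonal conjugation. By invariance, $\bar\Omega$ commutes with every orthogonal matrix that commutes with $S$, so $\bar\Omega=\omega_n(S)$ for a random function $\omega_n$. Let $S'$ be obtained from $S$ by exchanging the eigenvectors of two eigenvalues $\lambda$ and $\lambda'$. By convexity,
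\[
0\ge\langle\bar\Omega(S)-\bar\Omega(S'),S-S'\rangle=2\{\omega_n(\lambda)-\omega_n(\lambda')\}(\lambda-\lambda').
\]
We may therefore take $\omega_n:[0,\infty)\to[0,2K]$ to be nonincreasing. If $F_n$ is the spectral distribution of $S$, then $\|\Psi-\Phi\|_2^2=nm\int\lambda(\omega_n-\phi)^2dF_n$.

Consider any nonrandom sequence of laws $F_n$ and nonincreasing functions $\omega_n$ with values in $[0,2K]$ such that, for all integers $l\ge1$,
\begin{equation}
\int\lambda\,dF_n\to\int\lambda\,dF,\qquad\int\phi_l\,dF_n\to g(l),\qquad\int\lambda\omega_n\phi_l\,dF_n\to\ell(l). \label{three}
\end{equation}
By the first two relations, $\lambda\,dF_n$ converges weakly to $\lambda\,dF$, which has no atoms. By Helly's theorem, every subsequence has a further one along which $\omega_n$ converges to a monotone function $\omega'$. Moreover, $\omega_n(\lambda_n)\to\omega'(\lambda)$ whenever $\lambda_n\to\lambda>0$ and $\omega'$ is continuous at $\lambda$. We can thus pass to the limit in the integrals:
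\[
(\omega',\phi_l)_*=\ell(l),\qquad \int\lambda(\omega_n-\phi)^2dF_n\to\|\omega'-\phi\|_*^2.
\]
By analytic continuation, the Stieltjes transform of $\lambda\omega'\,dF$ is $m_F(x)\{1-\gamma-\gamma xm_F(x)\}$. Inversion gives $\omega'=\omega$ in $L^2(\lambda\,dF)$. It follows, by contradiction, that there is an integer $k$ with the following property: if the relations \eqref{three} with $l\le k$ hold to within $1/k$, then $\int\lambda(\omega_n-\phi)^2dF_n\le\|\omega-\phi\|_*^2+\eta$.

It remains to verify \eqref{three} with the stated probability. Given $O$, the variables $(m^{-1}\tr S)^{1/2}$, $m^{-1}\tr G_l$ and $m^{-1}\tr(\Omega SG_l)$ are $C/n$-Lipschitz functions of a standard Gaussian matrix. Their laws do not depend on $O$. They are therefore sub-Gaussian about their means, with variance factor $C/n^2$. By Jensen's inequality, the same holds for the conditional expectation of the third variable given $\mathsf E$, which is $\int\lambda\omega_n\phi_l\,dF_n$. The means have the required limits, by the law of large numbers and Lemma \ref{mp}. This proves the probability bound. It also shows that a sequence satisfying \eqref{three} exists, which proves the first assertion. \hfill$\Box$

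\medskip
In particular $J=\|\omega\|_*^2$ is finite, and it is positive because $\ell(t)>0$. If $R$ is regular, then $\hat\ell_l\to(\omega,\phi_l)_*$, and $\hat C$ converges to the nonsingular Gram matrix of $\phi_1,\ldots,\phi_L$. Thus $\sum\hat a_l\phi_l$ converges to the projection of $\omega$ on their span, and $\hat J$ converges to the squared norm $J_L$ of that projection. By density, $J_L\uparrow J$ as $L\to\infty$.

\section{The thresholds for variable selection}
\label{thresholds}

\subsection{Asymptotic properties of the procedure}

We first show that the weighted statistics have negligible bias, while the squared biases of the unweighted statistics sum to $O_P(n)$.

\begin{proposition}
\label{sequence}
Assume $(A_0)$--$(A_4)$ and fix $L$. There are a $\sigma$-field $\cG$ and a $\cG$-measurable vector $\delta$, with $\|\delta\|^2=O_P(n)$, such that, uniformly in $k$,
\begin{align*}
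W_k&=\{1+o_P(1)\}\sqrt{nmJ_L}\,\beta_k+\xi_k+O_P(1),\\
U_k&=\{1+o_P(1)\}\sqrt{nmJ_L}\,\beta_k+\xi_k'+\delta_k .
\end{align*}
For every $\eta>0$ there is a $\cG$-measurable set $\mathcal K$ with $\max_{k\in\mathcal K}(|\xi_k|+|\xi_k'|)=O_P(1)$ such that, with probability tending to one,
\begin{equation}
\Pb(|\xi_k|>xD_P^{1/2}\mid\cG)+\Pb(|\xi_k'|>x\mid\cG)\le4e^{-(1-\eta)x^2/2} \label{tail}
\end{equation}
for all $k\notin\mathcal K$ and $0\le x\le2u_d$.
\end{proposition}

{\bf Proof.} We use repeatedly the identity
\begin{equation}
\E(Z\mid\mathcal F)={\rm E}_P(zZ\mid\mathcal F)/{\rm E}_P(z\mid\mathcal F), \label{bayes}
\end{equation}
valid for a variable $Z$ and a $\sigma$-field $\mathcal F$ attached to one unit. In particular, conditional laws in the sample have densities at most $K^2$ with respect to those in the population.

{\em The pilot.} Under $P$, the vector $y^{(k)}=y-x_k\beta_k$ is independent of $x_k$. By \eqref{bayes}, given the $y_i^{(k)}$, the variables $w_ix_{ik}^Ty_i^{(k)}$ are independent, centred and sub-Gaussian with scales $C\|y_i^{(k)}\|$. With probability tending to one, all the $\|x_{ik}\|^2$ lie in $[m/2,2m]$. Also, $\sum_i\|y_i\|^2=O_P(n_0m)$ over the pilot. A union bound gives
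\[
\max_k|\tilde\beta_k-\beta_k|=O_P\big(\{\log d/(n_0m)\}^{1/2}\big)=o_P\big((q_n/s)^{1/2}\big).
\]
Put $\Delta=\beta-\check\beta$. With probability tending to one, $|\Delta_k|\le\min\{|\beta_k|,2(q_n/s)^{1/2}\}$ for all $k$. We condition on such a pilot and write $\Delta=\sigma e$, with $\|e\|=1$. Then $\sigma^2\le4q_n\to0$.

Let $\mathsf E$ and $V$ have rows $\ep_i$ and $v_i=X_ie$, so that $R=\mathsf E+\sigma V$. Let $\cG$ be generated by the pilot, $\mathsf E$ and $V$. Lemma \ref{mp} applies to $\mathsf E$ because $z\le K$. Hence $\mathsf E$ and $R$ are regular in probability. Put $\psi_i=\hat Mr_i$, which is $\cG$-measurable, and decompose
\[
X_i^T\psi_i=e\,v_i^T\psi_i+(I-ee^T)X_i^T\psi_i .
\]

{\em The component along $e$.} Given $\mathsf E$, the law of $V$ has density at most $K^{2n}$ with respect to the standard Gaussian law. Since $K^{2n}e^{-cn^2}\to0$, the conclusion of Lemma \ref{response} holds with probability tending to one. Take $B=I$ and either $A=\diag(w_i)$ or $A=I$. In both cases $n^{-1}\tr A\to1$ in probability, and so
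\[
\sum_iA_{ii}v_i^T\psi_i=\sigma nm\{J_L+o_P(1)\}+\sum_l\hat a_l\langle AV,\Phi_l(\mathsf E)\rangle .
\]
Since $|\Delta_k|\le|\beta_k|$, the first term combines with $(nm\hat J)^{1/2}\check\beta$ to give the stated leading terms. Given $\mathsf E$, the inner product $\langle AV,\Phi_l(\mathsf E)\rangle$ is a sum of $n$ independent variables with second moments $O(n)$. For $A=\diag(w_i)$ they are centred, by \eqref{bayes}, so the contribution to $W$ has norm $O_P(1)$. For $A=I$, the contribution to $U$ is a $\cG$-measurable vector of norm $O_P(\sqrt n)$, which we include in $\delta$.

{\em The orthogonal component.} Put
\[
c_i=\|\psi_i\|/(nm\hat J)^{1/2},\qquad \mathsf g_i=(I-ee^T)X_i^T\psi_i/\|\psi_i\|,
\]
with an arbitrary unit vector in place of $\psi_i/\|\psi_i\|$ if $\psi_i=0$. Then $\sum c_i^2=1$, and $\max c_i\le Cn^{-1/2}$ with probability tending to one. By \eqref{rows}, $\sum|c_i^2-1/n|\to0$ in probability.

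Given $\cG$, the pairs $(z_i,\mathsf g_i)$ are independent. Let ${\rm E}_i$ denote expectation under $P$ given $(v_i,\ep_i)$, with $\psi_i$ held fixed. Under ${\rm E}_i$, the vector $\mathsf g_i$ is $\mathcal N(0,I-ee^T)$. By \eqref{bayes},
\[
\E(w_i\mathsf g_i\mid\cG)=0,\qquad\|\E(\mathsf g_i\mid\cG)\|\le K^2 .
\]
Define $\xi=\sum c_iw_i\mathsf g_i$ and $\xi'=\sum c_i\{\mathsf g_i-\E(\mathsf g_i\mid\cG)\}$. The vector $\sum c_i\E(\mathsf g_i\mid\cG)$ has norm at most $K^2\sqrt n$, and we add it to $\delta$.

For a unit vector $a$, the variance of $\sum_ka_k\mathsf g_{ik}^2$ under ${\rm E}_i$ is at most 2. Hence the vectors $\{\operatorname{Cov}_i(w_i,\mathsf g_{ik}^2)\}_k$ and $\{\operatorname{Cov}_i(z_i,\mathsf g_{ik}^2)\}_k$ have norms at most $\sqrt2K$. Using \eqref{bayes} again,
\[
\operatorname{Var}(\xi_k\mid\cG)\le\sum_ic_i^2\,\E(w_i^2\mid\cG)+\theta_k,\qquad
\operatorname{Var}(\xi_k'\mid\cG)\le1+\theta_k,
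\]
where $\theta$ is $\cG$-measurable and $\|\theta\|\le C$. The sum equals $D_P+o_P(1)$. The set $\mathcal K=\{k:\theta_k>\eta/2\}$ has bounded size, and all the variances are bounded, so the maximum over $\mathcal K$ is $O_P(1)$.

Finally, the summands are sub-Gaussian with scales $Cc_i$. For $|t|=O(u_d)=o(\sqrt n)$, this gives
\[
\log\E(e^{t\xi_k}\mid\cG)\le\tfrac12t^2\operatorname{Var}(\xi_k\mid\cG)+C|t|^3n^{-1/2},
\]
and likewise for $\xi_k'$. Chernoff's inequality yields \eqref{tail}. \hfill$\Box$

\begin{theorem}{\rm (Attainability)}
\label{upper}
Assume $(A_0)$. In each statement below, $L$ is fixed and sufficiently large, and $\alpha$ is fixed and sufficiently small.

{\rm (a)} If $\liminf\mu/\mu^*>1$, then $\Pb(\hat\cS=\cS)\to1$ uniformly over $\mathcal P(s,b)$.

{\rm (b)} If $\liminf\mu/\mu^\circ>1$, then $|\hat\cS^W\triangle\cS|=o_P(s)$ under $(B_1)$ and $|\hat\cS^U\triangle\cS|=o_P(s)$ under $(B_2)$, uniformly over $\mathcal P(s,b)$.
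\end{theorem}

{\bf Proof.} (a) Choose $L$ and $\alpha$ so that $b\sqrt{nmJ_L}\ge(1+2\alpha)\mu^*$ for large $n$. By Proposition \ref{sequence} and a union bound, every nonempty $\cG$-measurable set $I$ satisfies
\[
\max_{k\in I}\,\max\{D_P^{-1/2}|\xi_k|,\ |\xi_k'|\}\le u_{|I|}+o_P(u_d).
\]
The set $\mathcal B=\{k:|\delta_k|>1\}$ is $\cG$-measurable and has $O_P(n)$ elements. Also, $\hat D=D_P+o_P(1)$. The following bounds hold uniformly in $k$, up to terms $o_P(u_d)$.
\begin{itemize}
\item If $k\notin\cS$ and $k\notin\mathcal B$, then $|W_k|\le D_P^{1/2}u_d$ and $|U_k|\le u_d$.
\item If $k\notin\cS$ and $k\in\mathcal B$, then $|W_k|\le D_P^{1/2}u_{n\wedge d}$.
\item If $k\in\cS\cap\mathcal B$, then $|W_k|\ge(1+2\alpha)\mu^*-D_P^{1/2}u_{s\wedge n}\ge(1+2\alpha)D_P^{1/2}u_d$.
\item If $k\in\cS\setminus\mathcal B$, then $|U_k|\ge(1+2\alpha)\mu^*-u_s\ge(1+2\alpha)u_d$, and
\[
|W_k|\ge(1+2\alpha)\mu^*-D_P^{1/2}u_s\ge D_P^{1/2}(u_{n\wedge d}+2\alpha u_d).
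\]
\end{itemize}
The last inequality uses $u_d+u_{s\wedge n}\ge u_s+u_{n\wedge d}$. With probability tending to one, the variables in the first two cases are all rejected, and those in the last two are all selected.

(b) Choose $L$ and $\alpha$ so that $b\sqrt{nmJ_L}\ge(1+2\alpha)\mu^\circ$. With probability tending to one, $\hat\cS^W$ makes no errors on $\mathcal K$. On an event of probability tending to one, it includes a null variable only if $|\xi_k|>(1+\alpha/2)D_P^{1/2}u_{d/s}$, and omits a relevant one only if $|\xi_k|>(\alpha/2)D_P^{1/2}u_{d/s}$. By \eqref{tail}, the conditional expectation of the number of such indices outside $\mathcal K$ is at most
\[
4d\,(s/d)^{(1-\eta)(1+\alpha/2)^2}+4s\,(s/d)^{(1-\eta)\alpha^2/4},
\]
which is $o(s)$ for small $\eta$. The same argument applies to $\hat\cS^U$, after discarding the indices with $|\delta_k|>\alpha u_{d/s}/4$. There are $O_P(n/\log d)$ of these, which is $o_P(s)$ under $(B_2)$. \hfill$\Box$

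\begin{remark}
{\rm The unweighted statistic cannot be dropped from $\hat\cS$. Let $z$ be independent of $(X,\ep)$, with $D_P=D$. Given $\cG$ and the weights, $\xi$ is then normal with covariance $\{D+o_P(1)\}(I-ee^T)$. Hence, if $s\le d/2$ coefficients equal $b$, no cutoff on $|W_k|$ separates them from the rest when $\mu$ is a fixed factor below $\sqrt D(u_d+u_s)$. This level exceeds $\mu^*$ by a fixed factor when $D>1$, $s\ge n^{1+c}$ and $d\le n^C$.}
\end{remark}

\subsection{Lower bounds}

We need a quadratic approximation to the likelihood of the mixture $p$ that remains valid for large shifts and fails only with very small probability. Let $\mathsf E$, $p$ and $\Psi$ be as in Lemma \ref{score}.

\begin{lemma}
\label{lan}
Let $\Xi=\sigma AV$, where $V$ is standard Gaussian and independent of $\mathsf E$, and $A$ is a nonrandom diagonal matrix with entries in $[K^{-2},K]$. Suppose that $\sigma\to0$ and $T=\sigma^2m\tr A^2\to\infty$. For all $\eta,C_0>0$ there is a finite combination $\Phi=\sum a_l\Phi_l$, not depending on $\sigma$ or $A$, such that, with probability tending to one,
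\[
\big|\sigma^2\|A\Phi(\mathsf E)\|_2^2-JT\big|\le\eta T
\]
and
\begin{equation}
\Pb\Big\{\log\frac{p(\mathsf E+\Xi)}{p(\mathsf E)}<-\langle\Xi,\Phi(\mathsf E)\rangle-\frac{JT}2-\eta T\ \Big|\ \mathsf E\Big\}\le e^{-C_0T}. \label{lanbound}
\end{equation}
\end{lemma}

{\bf Proof.} Choose $\phi=\sum a_l\phi_l$ with $\|\omega-\phi\|_*^2\le\epsilon$, where $\epsilon$ is small and will be fixed last. The first assertion follows from \eqref{rows}. Put $\mathcal R_t=\langle\Xi,(\Psi-\Phi)(\mathsf E+t\Xi)\rangle$. Then
\[
-\log\frac{p(\mathsf E+\Xi)}{p(\mathsf E)}=\langle\Xi,\Phi(\mathsf E)\rangle+\int_0^1\langle\Xi,\Phi(\mathsf E+t\Xi)-\Phi(\mathsf E)\rangle\,dt+\int_0^1\mathcal R_t\,dt .
\]
Apply Lemma \ref{response} with $B=tA$. For regular $\mathsf E$, the first integral is at most
\[
(\omega,\phi)_*T/2+\eta T/4\le JT/2+\eta T/2,
\]
except with conditional probability $e^{-cn^2}$. This probability is negligible because $T=o(n^2)$. The same is true of the complement of the event $\mathcal N=\{\|\Xi\|_2^2\le2T\}$.

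By convexity of the chi-square divergence, $\int p(Y-t\Xi)^2p(Y)^{-1}dY\le\exp(2K\|\Xi\|_2^2)$ for $0\le t\le1$. Fix $\theta>0$. The Cauchy--Schwarz inequality gives
\[
\E(e^{\theta\mathcal R_t};\mathcal N)\le e^{2KT}(\E e^{2\theta\mathcal R_0})^{1/2}.
\]
Since $\mathcal R_0$ is Gaussian given $\mathsf E$,
\[
\E e^{2\theta\mathcal R_0}\le\E\exp\big\{2\theta^2K^2\sigma^2\|(\Psi-\Phi)(\mathsf E)\|_2^2\big\}\le e^{C\theta^2\epsilon T}+o(1),
\]
where $C$ depends only on $K$. To see the last inequality, note that the squared norm is at most $2\epsilon nm$ outside an event of probability $e^{-cn^2}$, by Lemma \ref{score}. On that event it is still at most a constant times $\|\mathsf E\|_2^2$, so by Cauchy--Schwarz the event contributes at most $e^{-cn^2/2+O(T)}$.

The inequalities of Jensen and Markov now give
\[
\Pb\Big(\int_0^1\mathcal R_t\,dt>\eta T/2,\ \mathcal N\Big)\le2\exp\{(-\theta\eta/2+2K+C\theta^2\epsilon)T\}.
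\]
Choose $\theta$ large and then $\epsilon$ small, so that the right side is at most $e^{-3C_0T}$. With probability tending to one, the corresponding conditional probability given $\mathsf E$ is at most $e^{-2C_0T}$. This proves \eqref{lanbound}. \hfill$\Box$

\medskip
We next construct the least favourable populations. The design will concentrate the signal on the units with large weights, which are rarely sampled. It does so through a small white-noise component of the error, which keeps it separate from the unknown covariance.

Let $D_0\in\{1,D\}$. Choose a law $\nu$ on $[1/K,K]$ with $\int z\,d\nu=1$ and $\int z^{-1}d\nu=D_0$. A suitable law on the three points $1/K$, $1$, $K$ exists because $D\le K-1$. Put
\[
\zeta=\zeta(z)=\frac1{D_0z}-1,\qquad \mathsf s(h)=\frac{\sin(2Kh)}{2K}.
\]
Then $\int\zeta\,d\nu=0$ and $|\zeta\,\mathsf s(h)|\le1/2$. Let $\kappa\to0$, and put $\Lambda=\diag(\tau_j-\kappa^2)$. Given $\beta$ and an orthogonal matrix $O$, let $X$, $\ep^0\sim\mathcal N(0,O\Lambda O^T)$ and $Z\sim\mathcal N(0,I)$ be independent, and put
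\[
\ep=\ep^0+\kappa Z,\qquad v=X\beta/\kappa,\qquad h=v^TZ.
\]
Given these variables, let $z$ have density $1+\zeta(z)\mathsf s(h)$ with respect to $\nu$. Since $\mathsf s$ is odd, $z$ has law $\nu$ and is independent of $X$. Thus $(A_1)$--$(A_3)$ hold, with Gaussian errors.

In the sample, $X$, $z$ and $\ep^0$ are independent, and the laws of $X$ and $\ep^0$ are unchanged. Given these variables, $Z$ has density $1+\zeta\mathsf s(h)$ with respect to $\mathcal N(0,I)$. We make the problem easier by revealing $Z'=Z-\zeta v$ for each sampled unit. The analyst then also knows
\begin{equation}
y'=y-\kappa Z'=\ep^0+(w/D_0)X\beta. \label{aux}
\end{equation}
Given $(X,z)$, the density of $Z'$ with respect to $\mathcal N(0,I)$ is $e^{\rho}$, where
\begin{equation}
\rho=\mathsf f(h)+\tfrac12\zeta^2\|v\|^2,\qquad h=v^TZ'+\zeta\|v\|^2,\qquad \mathsf f(h)=\log\{1+\zeta\mathsf s(h)\}-\zeta h. \label{rho}
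\end{equation}
We have $\mathsf f(0)=\mathsf f'(0)=0$ and $\mathsf f''(0)=-\zeta^2$, and the derivatives $\mathsf f''$ and $\mathsf f'''$ are uniformly bounded.

Now draw $O$ uniformly. Put $A=\diag(w_i/D_0)$, let ${\bf X}_k$ be the $n\times m$ matrix with rows $x_{ik}$, and let $Y'$ and $\mathsf E$ have rows $y_i'$ and $\ep_i^0$. The likelihood of $\beta$ is proportional to
\begin{equation}
p\Big(Y'-A\sum_k\beta_k{\bf X}_k\Big)\exp\Big(\sum_i\rho_i\Big). \label{lik}
\end{equation}
Note that $n^{-1}\tr A^2\to1/D_0$ in probability. If $D_0=1$, then $z=1$ and all the $\rho_i$ vanish.

\begin{theorem}{\rm (Impossibility)}
\label{lower}
Assume $(A_0)$, and let $\tilde\cS$ be any sequence of selection procedures.

{\rm (a)} If $\limsup\mu/\mu^*<1$, then $\inf_{\mathcal P(s,b)}\Pb(\tilde\cS=\cS)\to0$.

{\rm (b)} If $(B_1)$ or $(B_2)$ holds and $\limsup\mu/\mu^\circ<1$, then, for every sequence $\epsilon_n\to0$,
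\[
\inf_{\mathcal P(s,b)}\Pb(|\tilde\cS\triangle\cS|\le\epsilon_ns)\to0 .
\]
Both statements remain true if the errors are known to be Gaussian.
\end{theorem}

{\bf Proof.} We use the populations above, with a random support $\cS$ and $\beta_k=b$ on $\cS$. Lemma \ref{lan} is applied conditionally on the weights. Fix $r\in(0,1)$.

\smallskip
{\em Step 1. Suppose that $s\le d^{1-c}$ and $\mu=r\sqrt{D_0}\,u_{d/s}$. If $D_0>1$, suppose also that $s\log d=o(n)$. Then $\Pb(|\tilde\cS\triangle\cS|\le\epsilon_ns)\to0$ when $\cS$ is uniform among the sets of size $s$.}

Given the weights, $\Xi=A\sum\beta_k{\bf X}_k$ has the form in Lemma \ref{lan}, with $\sigma=b\sqrt s\to0$ and
\[
JT/2=\{r^2+o_P(1)\}\,s\log(d/s).
\]
Let $\Xi'$ be a conditionally independent copy of $\Xi$, and put $\bar p(Y)=\E_{\Xi'}\,p(Y-\Xi')$. Define a reference law $\mathbb Q$ as follows. The support, the covariates and the weights keep their law. Given these, $Y'$ has density $\bar p$, and the $Z_i'$ are independent standard normal. Under $\mathbb Q$ the data are independent of $\cS$, and
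\[
\log\frac{d\Pb}{d\mathbb Q}=\log\frac{p(\mathsf E)}{\bar p(\mathsf E+\Xi)}+\sum_i\rho_i .
\]

Apply Lemma \ref{lan} to $\Xi-\Xi'$, for which $T$ is replaced by $2T$, with $C_0=2(J+\eta)$. With probability tending to one over $(\mathsf E,\Xi)$, the set $\mathcal M$ of values of $\Xi'$ for which the event in \eqref{lanbound} occurs has probability at most $e^{-C_0T}$. The variable $\langle\Xi',\Phi(\mathsf E)\rangle$ is normal, with variance within $\eta T$ of $JT$. By Cauchy--Schwarz, the integral of its exponential over $\mathcal M$ is at most 1. Hence
\[
\frac{\bar p(\mathsf E+\Xi)}{p(\mathsf E)}\ge e^{-\langle\Xi,\Phi(\mathsf E)\rangle-JT-2\eta T}\big(e^{(J-\eta)T/2}-1\big).
\]
Since $\langle\Xi,\Phi(\mathsf E)\rangle=O_P(\sqrt T)$ and $\eta$ is arbitrary, the first term of the log-likelihood ratio is at most $JT/2+o_P(T)$.

For the second term, let $D_0>1$. Since $\mathsf s$ is odd, $\E(h^2\mid X,z)=\|v\|^2$. The quadratic terms in \eqref{rho} therefore cancel in expectation, and
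\[
\E\sum_i\rho_i\le Cn\,\E\|v\|^3\le C\kappa^{-3}(s\log d/n)^{1/2}\,s\log d .
\]
This is $o(s\log d)$ if $\kappa\to0$ slowly enough. The negative part of a log-likelihood ratio has expectation at most 1, so $\sum\rho_i=o_P(s\log d)$.

Fix $r'\in(r^2,1)$. At most $(d+1)^{\epsilon_ns}$ sets lie within distance $\epsilon_ns$ of a given set. The usual change of measure (see, e.g., \cite{scar}) gives
\[
\Pb(|\tilde\cS\triangle\cS|\le\epsilon_ns)\le o(1)+(d/s)^{r's}\,(d+1)^{\epsilon_ns}\binom ds^{-1}\to0 .
\]

\smallskip
{\em Step 2. Suppose that $\log s\ge c\log d$ and $\mu=\sqrt{D_0}\,(u_d+ru_s)$. If $D_0>1$, suppose also that $s\le n^{1-c}$. Then $\Pb(\tilde\cS=\cS)\to0$ when each index belongs to $\cS$ independently with probability $s/(2d)$.}

With probability tending to one, $|\cS|\le s$ and at least $d/3$ indices lie outside $\cS$. We show that adding one of these indices multiplies the posterior probability by a factor that tends to infinity. Take $\kappa=1/\log n$, and note that $d\le n^C$.

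We first bound the change in $\sum\rho_i$ when $D_0>1$. Condition on $\cS$, with $|\cS|\le s$. For a random variable, write $\prec a_n$ if each of its $L^q$ norms is at most $n^{o(1)}a_n$. Adding $k\notin\cS$ replaces $v$ by $v+\dot v$ in \eqref{rho}, where $\dot v=bx_k/\kappa$ is independent of $(v,z,Z')$. Since $b\prec n^{-1}$,
\[
\|v\|,\,|h|\prec n^{-c/2},\qquad\|\dot v\|,\,|\dot v^TZ'|\prec n^{-1/2},\qquad|\dot v^Tv|\prec n^{-1-c/2}.
\]
By Taylor's formula, the change in $\rho$ is
\[
\mathsf f'(h)\,\dot v^TZ'+\tfrac12\zeta^2\{\|\dot v\|^2-(\dot v^TZ')^2\}
\]
plus a remainder $\prec n^{-1-c/2}$. The first term is centred and $\prec n^{-(1+c)/2}$. The second is $\prec n^{-1}$, and its mean over $x_k$ is $\frac12\zeta^2(b/\kappa)^2(m-\|Z'\|^2)\prec n^{-3/2}$. By Rosenthal's inequality, the change in $\sum\rho_i$ is $\prec n^{-c/2}$. Since $d\le n^C$, it is $o_P(1)$ uniformly in $k\notin\cS$.

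The other factor of \eqref{lik} is multiplied by $p(\mathsf E+\Xi_k)/p(\mathsf E)$, where $\Xi_k=-bA{\bf X}_k$. Given $\cS$, $\mathsf E$ and the weights, the matrices $\Xi_k$, $k\notin\cS$, are independent. They have the form in Lemma \ref{lan}, with $JT=\{1+o_P(1)\}(u_d+ru_s)^2$. Take $C_0$ so large that $de^{-C_0T}\to0$. Then, with probability tending to one, the event in \eqref{lanbound} occurs for none of them.

The variables $-\langle\Xi_k,\Phi(\mathsf E)\rangle$ are conditionally independent and normal, so their maximum is at least $\{1-o_P(1)\}u_d\{(J-\eta)T\}^{1/2}$. Adding an index multiplies the prior probability by at least $s/(2d)$. For the maximizing $k$, the logarithm of the posterior ratio is therefore at least
\begin{align*}
&-\frac{u_d^2-u_s^2}2+u_d(u_d+ru_s)-\frac{(u_d+ru_s)^2}2-\{C\eta+o_P(1)\}u_d^2\\
&\qquad=\frac{(1-r^2)u_s^2}2-\{C\eta+o_P(1)\}u_d^2 .
\end{align*}
This tends to infinity if $\eta$ is small. Hence the posterior probability $\Pi(\cS)$ of the true support tends to zero in probability, and
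\[
\Pb(\tilde\cS=\cS)=\E\,\Pi(\tilde\cS)\le\Big\{\E\sum_{\cS'}\Pi(\cS')^2\Big\}^{1/2}=\{\E\,\Pi(\cS)\}^{1/2}\to0 .
\]

\smallskip
{\em Step 3. Conclusion.} We have $\mathcal P(s',b')\subset\mathcal P(s,b)$ whenever $s'\le s$ and $b'\ge b$. We may thus apply the two steps with fewer variables and larger coefficients, taking $r$ close to 1.

Under $(B_2)$, part (b) is Step 1 with $D_0=1$. Under $(B_1)$, use Step 1 with $D_0=D$ and $s'=\max\{1,\lceil\epsilon_n^{1/2}s\rceil\}$. Then $s'\log d=o(n)$, $\epsilon_ns=o(s')$ and $u_{d/s'}\ge u_{d/s}$, as required.

For part (a), pass to a subsequence along which $\mu^*=\sqrt{D_0}(u_d+u_{s_0})$, where $(D_0,s_0)$ is always $(1,s)$ or always $(D,s\wedge n)$, and along which $\log s_0/\log d$ converges. If the limit is zero, use Step 1 with a single relevant variable. Otherwise use Step 2 with $s'=\lfloor s_0^{1-c}\rfloor$, for a small $c>0$. \hfill$\Box$

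\begin{remark}
{\rm Both theorems also hold for rejective sampling \cite{hajek} of fixed size $n\le N/(2K)$, with working probabilities $nz_i/N$ and weights $1/z_i$. Let $Q$ be the probability, given the finite population, that the Poisson sample has size $n$. The joint law used above has density $Q/{\rm E}Q$ with respect to the joint law under rejective sampling. Given the population, the Poisson sample size has mean $n+O_P(\sqrt n)$ and variance of order $n$. By the local limit theorem for Bernoulli sums, $\sqrt n\,Q$ is bounded, and it is bounded away from zero in probability. The two laws are therefore mutually contiguous.}
\end{remark}

\begin{remark}
{\rm The disappearance of $D$ under $(B_2)$ depends on the independence in $(A_1)$. Equation \eqref{aux} itself defines a population with mean $X\beta$, in which the slopes vary between units. If such populations are admitted, the factor $\exp(\sum\rho_i)$ is absent from \eqref{lik}. Steps 1 and 2 then give the lower bounds $\sqrt D\,u_{d/s}$ and $\sqrt D(u_d+u_s)$ without their extra restrictions for $D_0>1$.}
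\end{remark}

\section{An example and concluding remarks}
\label{example}

The constant $J$ lies between the information per observation of ordinary least squares and that of generalized least squares with known covariance:
\[
\Big(\int\tau\,dH\Big)^{-1}\le J\le\int\tau^{-1}dH .
\]
Both bounds follow from the Cauchy--Schwarz inequality. For the first, use $(\omega,1)_*=\lim_{t\to\infty}t\ell(t)=1$. For the second, use $(\omega,\phi)_*=\lim(nm)^{-1}\langle\mathsf E\Sigma^{-1},\Phi(\mathsf E)\rangle$ for Gaussian rows, which is Lemma \ref{mp}.

For an explicit case, let $H$ be the limiting spectral distribution of $\Sigma$ when $\Sigma^{-1}$ is Wishart with mean $I$ and $k$ degrees of freedom, where $m/k\to\vartheta\in(0,1)$. The two bounds are then $1-\vartheta$ and $1$. By conjugacy, $\E(\Sigma^{-1}\mid\mathsf E)=(k+n)(kI+nS)^{-1}$. Taking conditional expectations in Lemma \ref{mp} shows that $\omega=(1+t_0)\phi_{t_0}$, with $t_0=\gamma/\vartheta$. Since $m^{-1}\tr\Sigma^{-1}\to1$, we also have $g(t_0)=1/(1+t_0)$. Hence
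\[
J=(1+t_0)\,\ell(t_0)=1-\frac{\gamma\vartheta}{\gamma+\vartheta}.
\]
For $\gamma=\vartheta=0.9$, this gives $J=0.55$, compared with $0.1$ for working independence and $1$ for known covariance. If in addition $D=2$ and $s$ is bounded, the critical value of $b^2$ is about $7.3\log d/(nm)$. If instead $s\log d/n\to\infty$ and $s\le d^{1-c}$, the critical value for approximate recovery is about $3.6\log(d/s)/(nm)$, whatever the value of $D$.

The results are asymptotic, and no simulation study was carried out. The proofs use the identity link, independent Gaussian covariates and single-stage sampling with bounded weights. Sharp thresholds for binary responses, correlated covariates or multi-stage designs in long panels are not established here.

\end{document}
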